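# The marriage problem: a strategy-proof agency with nearly optimal energy for random lists

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a matrimonial agency that must marry $N$ men to $N$ women whose complete, strict preference lists are private. For independent uniformly random lists, the best matching has energy (twice the mean rank of a spouse) of order $\sqrt N$. Serial dictatorship, the standard rule that neither sex can manipulate, has energy of order $N$. We construct a randomized agency whose mean energy on random lists is $O(\sqrt N\log^{17}N)$. At every preference profile, the true list is an optimal report for every man and every woman, in the sense of stochastic dominance. Exact strategy-proofness for both sexes therefore costs at most a power of $\log N$ in the random model. The agency is explicit, but we do not claim that it is stable or efficiently computable.

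## I. Introduction

In the marriage problem [1], each of $N$ men and $N$ women ranks all the agents of the other sex, and all agents have to be paired. The energy of a matching is

$$E=\frac1N\sum_v(\text{rank of the spouse of }v\text{ in the list of }v),\tag{1}$$

where $v$ runs over the $2N$ agents. For independent uniformly random lists, the Global Optimum has $E\simeq1.617\sqrt N$ [2,3], and the best stable matching has $E\simeq2\sqrt N$ [3,4].

Lage-Castellanos and Mulet [5] compared these states with a *bar of appointments*, in which selfish agents meet at random and each list is known only to its owner. They found an energy proportional to $N$, and suggested that a society with hidden information optimizes much worse than the square-root laws indicate. They also asked how an agency should act when its clients take their own decisions.

An agency has the same difficulty as the bar, because it must ask for the lists and the agents may lie. Can it keep the square-root law and give nobody a reason to do so?

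An *agency* is a map from the reported lists to a lottery over perfect matchings. It is *strategy-proof* if, for every agent $v$, all reports of the others and every $k$, the true list maximizes the probability that $v$ marries one of his or her $k$ favourite partners. Equivalently, truth maximizes expected utility for every utility function consistent with the list.

Roth [6] proved that no stable rule is strategy-proof for both sexes. In several models of large markets, few agents can gain by manipulating a stable rule [7–9], but these results give only approximate incentives. Much less is known about exact ones.

In serial dictatorship the agents choose in turn. Those who are chosen have no say, so the mean energy is at least $N/2$. Bade and Root [10] showed that group strategy-proofness, efficiency and gender neutrality force a similar procedure. Ravindranath et al. [11] use random serial dictatorship as their strategy-proof benchmark for lack of a better one. The cost of strategy-proofness in mean rank has been studied when only one side counts [12]. To our knowledge, no published rule that is strategy-proof for both sexes has been shown to have energy $o(N)$.

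Let $\langle\cdot\rangle$ denote the average over independent uniformly random lists and over the lottery.

**Theorem.** *There is an absolute constant $C$ such that, for every $N\ge2$, some strategy-proof agency satisfies*

$$\langle E\rangle\le C\sqrt N\,(\log N)^{17}.$$

Strategy-proofness holds at every profile of complete strict lists. Randomness of the lists enters only in the energy. We have not optimized the power of the logarithm.

The exponent $1/2$ is optimal even without incentives. For a given man, the expected number of women for whom the two mutual ranks add up to at most $k$ is at most $k^2/2N$. Taking $k=\sqrt N$ gives $\langle E\rangle\ge\sqrt N/2$ for every agency.

The paper has three parts. Section II splits strategy-proofness into equalities, which must hold exactly, and inequalities, whose small violations can be repaired. Section III satisfies the equalities through cavity equations with random complex weights, and obtains the inequalities for random lists. Section IV extends the inequalities to all lists by letting groups of agents test one another, and proves the theorem. The conclusions follow, and the estimates are in three appendices.

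Throughout, $N$ is large, since for bounded $N$ a constant agency suffices. The constants $c$, $C$ and those in $O(\cdot)$ are absolute. We fix

$$\ell=\log N,\quad t=\frac{\sqrt N}{\ell^{15}},\quad s=\Big\lceil\frac{N\ell^2}{t}\Big\rceil,\quad \nu=\frac{N-s}4,\quad \kappa=\frac{t(1+t)}{\nu}\asymp\ell^{-30},\quad h=\ell^3 .$$

## II. The agency with negative probabilities

By Birkhoff's theorem, an agency is specified by a doubly stochastic matrix of marriage probabilities for each profile. In this section we allow slightly negative entries and show how to remove them.

Let $U_{vu}$ be the set of agents that $v$ reports above $u$, and write $\Delta_uF(U)=F(U\cup\{u\})-F(U)$. Suppose that the row of $v$ has the form

$$x(v,u)=\Delta_uF_v(U_{vu}),\qquad F_v(\emptyset)=0,\tag{2}$$

where the set function $F_v$ does not depend on the list of $v$. Suppose also that $F_v$ is submodular, that is, $\Delta_u\Delta_{u'}F_v(U)\le0$ for distinct $u,u'\notin U$. Then, for every report and every set $U$,

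$$\sum_{u\in U}x(v,u)\le\sum_{u\in U}\Delta_uF_v(U_{vu}\cap U)=F_v(U),\tag{3}$$

with equality when $U$ is an initial segment of the report. Hence $v$ cannot gain by lying. This is a set-function form of the known description of strategy-proofness by adjacent swaps [13].

Fix a set $R$ of $s$ men and $s$ women, called *passive*. All other agents are *active*. A *market* $V$ is a set of active agents, with as many men as women, together with their lists restricted to $V\cup R$. For $v\in V$, let $\Omega_v$ be the set of agents of the other sex in $V\cup R$.

A *scheme* on $V$ assigns real numbers $x(v,u)$, for $v\in V$ and $u\in\Omega_v$, to every profile of lists of $V$. We require $x(v,u)=x(u,v)$ for $u,v\in V$, and we require (2) with $F_v$ independent of the list of $v$. A scheme never reads the lists of passive agents.

Put $\rho_v=1-F_v(\Omega_v)$. The *defect* of a scheme at a profile is the least $\delta\ge0$ such that, for all $v$, all $U$ and all distinct $u,u'\notin U$,

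$$\begin{gathered}\Delta_uF_v(U)\ge-\delta,\qquad \Delta_uF_v(U)\le\delta\ \text{ if }u\in R,\qquad\Delta_u\Delta_{u'}F_v(U)\le\delta,\\ \rho_v\ge-\delta,\qquad\sum_{v\in V}\rho_v\le\frac{s|V|}{20N}+\delta .\end{gathered}\tag{4}$$

**Lemma 1.** *Suppose that a scheme on all active agents has defect at most $N^{-4}$ at every profile. Then there is a strategy-proof agency in which each active $v$ marries inside any initial segment $U$ of his or her list with probability at least $F_v(U)-3/N$.*

*Proof.* Let $\delta=N^{-4}$. We first complete $x$ to a matrix $x'$ with all row and column sums equal to one. Keep $x'=x$ between active agents. For active $v$ and passive $p$, put $x'(v,p)=x(v,p)+\rho_v/s\ge-2\delta$.

By (4), the loads $L_p=\sum_{v\text{ active}}x'(v,p)$ lie in $[-1/5,1/5]$. They have the same average $\bar L$ over passive men and over passive women, because the active sexes are equally numerous. Between passive agents put

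$$x'(p,p')=(1-L_p-L_{p'}+\bar L)/s\ge0 .$$

All sums now equal one. For active $v$ we have added to $F_v$ the additive function $\rho_v|U\cap R|/s$, which is independent of the list of $v$. The row of a passive agent is independent of that agent's list, so it has the form (2) with an additive function.

We next mix in a rule with strict incentives, as in [14]. Divide the society at random into blocks of two men and two women, leaving one married couple if $N$ is odd. In each block a random member marries the preferred partner, and the other two marry each other.

Call the resulting matrix $X^1$. Its rows have the form (2). The set function is an additive function plus $\beta$ times the number of pairs $\{u,u'\}$ that meet $U$, where

$$\beta=\frac14\,\frac{2\lfloor N/2\rfloor}{N}\binom N2^{-1}\ge\frac1{2N^2}.$$

Its second differences equal $-\beta$.

Let $X^0$ have all entries $1/N$, and set

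$$X=\frac{x'+(X^0+X^1)/N}{1+2/N}.$$

This matrix is nonnegative and doubly stochastic. Its set functions are submodular because $\beta/N\ge\delta$, so it is strategy-proof by (3). An initial segment $U$ receives probability at least $(F_v(U)-\delta)/(1+2/N)$, which gives the claim. ∎

## III. Cavity equations with complex weights

We begin with a heuristic picture. If each $u$ were available to $v$ independently with probability $\theta_{uv}$, then $v$ would find a partner in $U$ with probability $1-\prod_{u\in U}(1-\theta_{uv})$. In turn, $v$ is available to $u$ when nobody better is available to $v$. This is the mean field description of stable marriage [3]. It is not exactly strategy-proof, because the list of $v$ influences $\theta_{uv}$ through loops.

To cancel the loops, give the agents of a market $V$ independent weights $\lambda_v=2e^{i\alpha_v}$, where $\alpha_v$ has density $(1+\cos\alpha)/2\pi$. Write $\mathbb E$ for the average over the weights. Then $\mathbb E\lambda_v=1$ and $\mathbb E\lambda_v^k=0$ for $k\ge2$. For every polynomial $G$ in the weights,

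$$\mathbb E(\lambda_vG)=\mathbb E\big(G|_{\lambda_v=0}\big).\tag{5}$$

Multiplication by $\lambda_v$ thus removes the influence of $v$ exactly, while in a long sum the weights behave like their mean.

Let $w(y)=(1+y)^{-2}$. A first guess for the availability of $v$ uses the passive agents to measure rank:

$$a_v(U)=\kappa\,w\big(t|U\cap R|/s\big).$$

The unknowns are set functions $e_v(U)$, depending on a parameter $z$. For active $u,v$ write $a_{uv}=a_u(U_{uv})$, and likewise $e_{uv}$ and $b_{uv}$. For each sex define

$$m=\frac1{t\nu}\sum_{u\text{ of that sex}}\ \sum_{v\in\Omega_u\cap V}\lambda_ue_{uv},\qquad\gamma=2-m,$$

and let $\gamma_u$ be the value for the sex of $u$. The cavity equations are

$$\begin{gathered}b_u=\gamma_ue_u,\qquad g_{uv}=(1-z)a_{uv}+zb_{uv},\qquad\theta_{uv}=\lambda_ug_{uv},\\ I^{(j)}_v(U)=\int_0^{\ell^2}\xi^je^{-\xi}\prod_{u\in U\cap V}(1-\xi\theta_{uv})\,d\xi,\qquad e_v(U)=\kappa I_v^{(1)}(U).\end{gathered}\tag{6}$$

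The factor $\gamma$ suppresses the mode in which one whole sex gains and the other loses.

The unknowns enter $\theta$ only with a factor $z$. Hence (6) has a unique solution in formal power series in $z$, whose coefficients are real polynomials in the weights. Each iteration of (6) fixes one more coefficient.

Put $\omega=(1-\ell/t)/\big(1+z(\gamma_{\rm men}-1)\big)$ and

$$\mathcal F_v(U)=\omega\Big\{\gamma_v\big(I^{(0)}_v(\emptyset)-I^{(0)}_v(U)\big)+\frac{1-z}{\kappa}\,a_v(U)\sum_{u\in U\cap V}\lambda_ub_{uv}\Big\}.$$

Take distinct active $u,u'$ and a passive $p$, all outside $U$. Using $\Delta_uI_v^{(j)}=-\theta_{uv}I_v^{(j+1)}$, we obtain

$$\mathcal F_v(U)=:G_0,\qquad\Delta_u\mathcal F_v(U)=\lambda_uG_1,\qquad\Delta_u\Delta_{u'}\mathcal F_v(U)=\lambda_u\lambda_{u'}G_2,\qquad\Delta_p\mathcal F_v(U)=G_3,$$

where

$$\begin{aligned}G_1&=\frac\omega\kappa\Big\{zb_{uv}b_v(U)+(1-z)\big(a_{uv}b_v(U)+b_{uv}a_v(U)\big)\Big\},\\ G_2&=-\omega\gamma_v\,g_{uv}g_{u'v}I^{(2)}_v(U),\\ G_3&=(1-z)\frac\omega\kappa\,\Delta_pa_v(U)\sum_{u''\in U\cap V}\lambda_{u''}b_{u''v}.\end{aligned}\tag{7}$$

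For a series $G$, let $[G]$ be the sum of its coefficients of orders $0,\dots,\lceil20\ell\rceil$. Truncation at logarithmic order follows Barvinok's interpolation method [15]. The *cavity scheme* is

$$F_v(U)=\mathbb E\big(\lambda_v[\mathcal F_v(U)]\big).\tag{8}$$

This is a scheme, whether or not the series converge. The list of $v$ enters (6) only in terms carrying the factor $\lambda_v$, so by (5) it does not affect $F_v$. At $U=U_{vu}$, the expression $\lambda_v\lambda_uG_1$ is symmetric in $u$ and $v$, so $x(v,u)=x(u,v)$.

By (5), the numbers $F_v(U)$, $\Delta_uF_v(U)$, $\Delta_u\Delta_{u'}F_v(U)$ and $\Delta_pF_v(U)$ are the averages of $[G_0],\dots,[G_3]$ respectively, with at most three weights set to zero. We need two estimates on them. The first is crude and holds for all lists (Appendix A).

**Lemma 2.** *For every market, also when some weights are set to zero, $\mathbb E|[G_i]|^2\le e^{C\ell^2}$. In particular, $|F_v(U)|$ and the defect are at most $e^{C\ell^2}$.*

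Call a market *bad* if its cavity scheme has defect larger than $N^{-5}$. Call it *fragile* if it can be made bad by adding at most $h$ men and equally many women. These newcomers may have arbitrary lists and may be inserted anywhere in the existing lists.

We generate random lists from independent scores $y_{vu}$, uniform on $[0,t]$, with smaller scores preferred. Put $U_v(y)=\{u:y_{vu}<y\}$. The second estimate is proved in Appendices B and C.

**Proposition 3.** *Let $V_0$ be a market with $n$ men, $n$ women and random lists, where $|n-\nu|\le\nu\ell^{-6}$. With probability at least $1-e^{-\ell^5}$, the market is not fragile and its cavity scheme satisfies*

$$1-F_v(U_v(y))\le\frac2{1+y}+\frac{2\ell}t\qquad\text{for all }v\in V_0,\ y\in[0,t].\tag{9}$$

## IV. Random lists versus arbitrary lists

It remains to deal with bad markets. The agency cannot switch off the scheme of a market on finding that it is bad, because a member could then operate the switch by lying. We let the agents outside the market decide instead. This combines the idea of random sampling auctions [16] with a test of the distance to failure, as in [17].

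Pair the active men and women by index, $1,\dots,N-s$, for bookkeeping only. A set $A$ of indices then defines a market. Let $Z$ contain each index outside $A$ independently with probability $1/3$. We say that $A$ *passes* if

$$\Pr(Z\text{ is fragile})\le e^{-h}.$$

Whether $A$ passes depends only on the lists of active agents outside $A$. The test is nevertheless reliable at every profile.

**Lemma 4.** *Fix any profile, and let $A$ contain each index independently with probability $1/4$. Then*

$$\Pr(A\text{ is bad and passes})\le2e^{-h/24}.$$

*Proof.* We show that a large family of such sets contains many nearly disjoint pairs. The statement is in the spirit of results on intersecting families [18], and the proof uses a coupling of Marton's type [19].

Write the probability as $e^{-\Lambda}$. We may assume $\Lambda\le h/2$. Construct two sets $A,A'$, each distributed as $A$ conditioned on being bad and passing, by revealing one index at a time.

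Let $q_i$ and $q_i'$ be the probabilities that $i$ belongs to the respective set, given the past of that set. Couple the two decisions so that both sets receive $i$ with the least possible probability, $(q_i+q_i'-1)_+$. Put $\alpha_i=q_i-1/4$ and $\alpha_i'=q_i'-1/4$.

The conditioned law has relative entropy $\Lambda$ with respect to the product law. By the chain rule and Pinsker's inequality, the mean of $\sum_i(\alpha_i^2+\alpha_i'^2)$ is at most $\Lambda$. Since $(q_i+q_i'-1)_+\le\alpha_i^2+\alpha_i'^2$, the mean of $|A\cap A'|$ is also at most $\Lambda$.

Thus $|A\cap A'|\le h$ with probability at least $1/2$. On this event $Z=A'\setminus A$ is fragile, because adding $A\cap A'$ to it gives the bad market $A'$.

Now compare $(A,Z)$ with the product law under which each index goes to $A$, to $Z$ or to neither with probabilities $(1/4,1/4,1/2)$. In our coupling the first two conditional probabilities are $q_i$ and $\min(q_i',1-q_i)$. The three deviations from the product law are therefore at most $|\alpha_i|$, $\max(|\alpha_i|,|\alpha_i'|)$ and $|\alpha_i|+|\alpha_i'|$.

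The $\chi^2$ divergence of this step, and hence its relative entropy, is at most $12(\alpha_i^2+\alpha_i'^2)$. By the chain rule and convexity, the relative entropy of $(A,Z)$ is at most $12\Lambda$.

The event "$A$ passes and $Z$ is fragile" has probability at least $1/2$ under the coupling. By the definition of passing, it has probability at most $e^{-h}$ under the product law. The data processing inequality gives $12\Lambda\ge h/2-\log2$, which proves the lemma. ∎

*Proof of the Theorem.* Colour the indices independently and uniformly with four colours. If a colour class $A$ passes, use its cavity scheme. Otherwise use the uniform matching inside $A$, which is a scheme of defect zero. Entries between different classes are zero. Finally, average over all colourings.

The result is a scheme on all active agents, because the test of a class does not read the lists of its members. The conditions (4) are linear, and the allowances $s|V|/20N$ add up over the classes. By Lemmas 2 and 4, the defect at every profile is at most

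$$4\big(N^{-5}+2e^{-h/24}e^{C\ell^2}\big)\le N^{-4}.$$

Lemma 1 now gives a strategy-proof agency.

Let the lists be random. A colour class $A$ and its test set $Z$ are each a binomial set of density $1/4$, independent of the lists. By Chernoff's bound and Proposition 3, $Z$ is fragile with probability at most $2e^{-\ell^5}$. By Markov's inequality, $A$ fails the test with probability at most $2e^{h-\ell^5}$.

Therefore all classes pass and satisfy (9), outside an event whose contribution is negligible by Lemma 2. For an active $v$ and any $u$ of the other sex, the averaged scheme has

$$\big\langle1-F_v(U_{vu})\big\rangle\le\frac1t\int_0^t\frac{2\,dy}{1+y}+\frac{3\ell}t\le\frac{C\ell}t .$$

The rank of the spouse of $v$ is the number of $u$ for which that spouse lies outside $U_{vu}$. By Lemma 1 its mean is at most $CN\ell/t+3$. Each of the $2s$ passive agents has rank at most $N$. Hence

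$$\langle E\rangle\le CN\ell/t+2s=O\big(\sqrt N\,\ell^{17}\big).\qquad∎$$

## V. Conclusions

For uniformly random lists, private information and selfish reporting do not force the linear energy found in the bar of appointments. The least mean energy of a strategy-proof agency is $N^{1/2+o(1)}$, with the same exponent as the Global Optimum and the best stable matching.

The construction relies on lotteries, and it does not address coalitions. We do not know whether the logarithmic factor can be removed, or whether the same energy can be reached in polynomial time.

## Appendix A: A bound for arbitrary lists

We prove Lemma 2. Fix $v$ and $U$. Consider the pair $(v,U)$ and all pairs $(v',U')$ in which $U'$ is an initial segment of the list of $v'$. Put

$$Q=1+\sum_{(v',U')}\int_0^{\ell^2}\prod_{u\in U'\cap V}|1-\xi\lambda_ua_{uv'}|\,d\xi .$$

For $q\ge1$ and $0\le\alpha\le1/6q$, Hoeffding's lemma gives

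$$\mathbb E|1-\alpha\lambda_u|^{2q}\le\mathbb Ee^{-2q\alpha\operatorname{Re}\lambda_u+4q\alpha^2}\le e^{-2q\alpha+8q^2\alpha^2+4q\alpha^2}\le1 .$$

The final bound also holds for a zero weight. We have $\xi a_{uv'}\le\kappa\ell^2=O(\ell^{-28})$. Independence and Minkowski's inequality therefore give $\mathbb EQ^{2q}\le N^{6q}$ for $1\le q\le\ell^2$.

Let $|z|\le(NQ)^{-4}$, and iterate (6) from $e=0$. Suppose that $|e|\le Q$ on the pairs above. Then

$$|\gamma|\le2NQ,\qquad|b|\le2NQ^2,\qquad|\theta_{uv'}-\lambda_ua_{uv'}|\le6N^{-3}.$$

Each factor $|1-\xi\lambda_ua_{uv'}|$ is at least $1/2$. So the product in (6) is at most twice, in modulus, the corresponding product in $Q$. Hence $|I^{(j)}|\le2Q$ for $j\le2$, and the next iterate again satisfies $|e|\le Q$.

The iterates are uniformly bounded polynomials whose coefficients stabilize. The formal solution thus converges inside this disc and obeys the same bounds. There $|\omega|\le2$ and $|G_i|\le(NQ)^C$. Cauchy's estimate gives $|[G_i]|\le(NQ)^{C\ell}$, and the moment bound on $Q$ finishes the proof. ∎

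## Appendix B: The cavity equations for random lists

Let $V_0$ be as in Proposition 3. We show that the iterates of (6) stay close to $e_v(U_v(y))=\kappa w(y)$.

Put $r=\ell^{-3}$, $D=\lceil\ell^6\log(1+t)\rceil$ and $\eta=(1+t)^{1/D}-1$. Then $\eta\asymp r^2$ and $\eta D=O(\ell)$. Divide $[0,t]$ into $D$ bins $B_i$, with left endpoints $y_i=(1+\eta)^i-1$ and lengths $d_i=\eta(1+y_i)$.

An event concerning scores and weights is *typical* if it fails with probability at most $e^{-c\ell^6}$. An intersection of polynomially many typical events is typical.

**1. Typical scores and weights.** For each sex, consider the $n\times n$ matrix

$$A^{ij}_{vu}=\mathbf 1\{y_{vu}\in B_i,\ y_{uv}\in B_j\},$$

with rows indexed by that sex. Its entries are independent with mean $\pi_{ij}=d_id_j/t^2$, and $n\pi_{ij}\ge c\ell^{18}$. Let $\mathbf J$ be the matrix of ones. The matrix Bernstein inequality [20] gives

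$$\Pr\big(\|A^{ij}-\pi_{ij}\mathbf J\|_2>\eta n\pi_{ij}\big)\le2ne^{-\eta^2n\pi_{ij}/3}.$$

Together with the scalar Bernstein inequality, this shows that the following events are typical.

- (T1) Every $A^{ij}$ has row and column sums $(1+O(\eta))n\pi_{ij}$, and $\|A^{ij}-\pi_{ij}\mathbf J\|_2\le\eta n\pi_{ij}$.
- (T2) Every $v$ has $(1+O(\eta))sd_i/t$ passive agents in each bin $B_i$. Hence $a_v(U_v(y))=\kappa w(y)(1+O(\eta))$.
- (T3) For all $v$ and $y$, $\ \sum_{u\in U_v(y)\cap V_0}\lambda_u\kappa w(y_{uv})=y+O(\eta(1+y))$.
- (T4) For each sex, $\sum_u\lambda_u=n(1+O(1/t))$.

To see (T3), define

$$(H_i)_{vu}=d_i^{-1}\kappa w(y_{uv})\mathbf 1\{y_{vu}\in B_i\}.$$

Since $\int_0^tw=t/(1+t)$, (T1) implies that all row and column sums of $H_i$ are $1+O(\eta)$. This gives (T3) without the weights, and also $\|H_i\|_2\le2$.

The weights are handled by the following form of Bernstein's inequality. If fixed numbers $k_u\in[0,\kappa]$ have sum $\sigma$, then

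$$\Pr\Big(\Big|\sum_u\lambda_uk_u-\sigma\Big|>\eta(1+\sigma)\Big)\le4e^{-c\eta^2/\kappa}.\tag{B1}$$

From now on we assume (T1)–(T4).

**2. The integrals.** Let $\sigma\ge0$ and $\eta\le\varepsilon=O(r)$. Suppose that $|\theta_u|\le C\kappa$, $\sum|\theta_u|\le C(1+\sigma)$ and $|\sum\theta_u-\sigma|\le\varepsilon(1+\sigma)$. For $\xi\le\ell^2$,

$$\sum_u\log(1-\xi\theta_u)=-\xi\sigma+O\big(\varepsilon\xi(1+\sigma)\big),$$

because $\kappa\ell^2\le\eta$. Integration gives, for $j=0,1,2$,

$$\int_0^{\ell^2}\xi^je^{-\xi}\prod_u(1-\xi\theta_u)\,d\xi=\frac{j!}{(1+\sigma)^{j+1}}\,(1+O(\varepsilon)).\tag{B2}$$

**3. Small errors do not accumulate.** Write $e_v(U_v(y))=\kappa w(y)(1+\varphi_v(y))$. For $|z|\le2$, one iteration of (6) is a map $T$ on families $\varphi=(\varphi_v)$ of bounded functions on $[0,t]$. We use the two norms

$$|\varphi|_\infty=\max_v\sup_y|\varphi_v(y)|,\qquad\|\varphi\|^2=\sum_v\sup_y|\varphi_v(y)|^2,$$

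and the convex set $\mathcal D=\{|\varphi|_\infty\le r\}$. Note that $|\varphi|_\infty\le\|\varphi\|$.

For each sex, $m=\mu(1+\varphi)$, where

$$\mu(\varphi)=\frac1{t\nu}\sum_{u,v}\lambda_u\kappa w(y_{uv})\varphi_u(y_{uv})$$

and $u$ runs over that sex. By (T1) and (T4), $\mu(1)=1+O(\eta)$ and $|\mu(\varphi)|\le C\|\varphi\|/\sqrt n$.

On $\mathcal D$ we therefore have $\gamma=1+O(r)$ and $\theta_{uv}=\lambda_u\kappa w(y_{uv})(1+O(r))$. By (T3), estimate (B2) applies to $U_v(y)$ with $\sigma=y$ and $\varepsilon=O(r)$, also after one factor is omitted. A change $\delta\theta$ that preserves these hypotheses consequently changes $(T\varphi)_v(y)$ by

$$-\frac2{1+y}\sum_{u:\,y_{vu}<y}(1+O(r))\,\delta\theta_{uv}.\tag{B3}$$

Let $P\varphi=\varphi-\mu(\varphi)$, separately for each sex, and let

$$(\mathcal L\varphi)_v(y)=\frac1{1+y}\sum_{u\in U_v(y)\cap V_0}\lambda_u\kappa w(y_{uv})\varphi_u(y_{uv}).$$

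Put $f_u=\sup_y|\varphi_u(y)|$. Even with absolute values inside the sum, this expression is at most $2\eta\sum_i(H_if)_v$. Hence $\|\mathcal L\|\le C\ell$, while $\|P\|\le C$. Differentiating $\theta$ and using (B3), we find that everywhere on $\mathcal D$ the derivative of $T$ has the form

$$-2z\mathcal LP+O(r\ell)\tag{B4}$$

in operator norm.

We claim that $\|\mathcal LP\mathcal L\|=O(\ell^{-3/2})$. Let $S$ replace a function on each bin by its value at the left endpoint. On $B_i$, the function $(\mathcal L\varphi)_v$ differs from that value by at most $\eta\sup|(\mathcal L\varphi)_v|+2\eta(H_if)_v$. Bounding the maximum over $i$ by the root of the sum of squares gives

$$\|(1-S)\mathcal L\|\le C\eta\ell+C\eta\sqrt D=O(\ell^{-5/2}).$$

Next, let each $\varphi_u$ be constant on each bin $B_j$, with value $\varphi_u^j$. Up to an error of norm $O(\eta\ell)\|\varphi\|$,

$$(\mathcal L\varphi)_v(y_i)=\frac1{1+y_i}\sum_{i'<i}\sum_j\kappa w(y_j)\sum_uA^{i'j}_{vu}\lambda_u\varphi_u^j .$$

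By (T1), replacing $A^{i'j}$ by $\pi_{i'j}\mathbf J$ causes an error of norm at most

$$2\|\varphi\|\sum_{i',j}\frac{\kappa w(y_j)\,\eta n\pi_{i'j}}{1+y_{i'}}=O(\eta\ell)\|\varphi\| .$$

What remains equals $\frac{y_i}{1+y_i}\mu(\varphi)+O(\eta\|\varphi\|/\sqrt n)$, with $\mu$ taken for the sex opposite to $v$. Since $\mu(P\varphi)=O(\eta\|\varphi\|/\sqrt n)$, it follows that $\|S\mathcal LPS\|=O(\eta\ell)$. The claim now follows from

$$\mathcal LP\mathcal L=\mathcal LP(1-S)\mathcal L+(1-S)\mathcal LPS\mathcal L+S\mathcal LPS\mathcal L .$$

Thus one operator of the form (B4) has norm $O(\ell)$, and a product of two has norm $O(1/\ell)\le1/2$. The same holds for derivatives averaged along segments in $\mathcal D$. Summing a geometric series gives the following statement.

> **Stability.** Let $\varphi^0=\psi^0$. Suppose that, for all $k<K$, we have $\varphi^k,\psi^k\in\mathcal D$, $\varphi^{k+1}=T\varphi^k$ and $\|\psi^{k+1}-T\psi^k\|\le\delta$. Then $\|\varphi^K-\psi^K\|\le C\ell\delta$.

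**4. The iterates stay small.** Fix an $N^{-1}$-net of the disc $|z|\le2$ with $O(N^2)$ points, and let $\varphi^k=T^k0$. We prove that typically

$$|\varphi^k|_\infty\le r/2\qquad\text{for all }k\text{ and all }z\text{ in the net}.\tag{B5}$$

We use a leave-one-out argument. Define $T^v$ by computing coordinate $v$ as in $T$, and all other coordinates with every term involving $v$ deleted, including those in $m$. Let $\psi^{v,k}=(T^v)^k0$. Its coordinates other than $v$ do not depend on the scores $y_{vu},y_{uv}$ with $u\in V_0$.

On $\mathcal D$ we have

$$\|T^v\varphi-T\varphi\|\le C\sqrt\kappa.\tag{B6}$$

Indeed, by (B3), deleting $\theta_{vu}$ changes coordinate $u$ by at most $C\kappa w(y_{vu})/(1+y_{uv})$. By (T1), the squares of these numbers sum to $O(\kappa)$. The deletion also changes $\gamma$ by $O(\kappa/t)$, which contributes $O(\sqrt N\kappa/t)=O(\sqrt\kappa)$ in norm.

Let

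$$\theta_u(y)=\lambda_u\big\{(1-z)a_u(U_u(y))+z\gamma_u\kappa w(y)(1+\varphi^k_u(y))\big\},$$

so that $\theta_{uv}=\theta_u(y_{uv})$. Let $\theta^v_u(y)$ be the same expression for $\psi^{v,k}$, with $v$ deleted from $m$.

Condition on everything except the scores $y_{vu},y_{uv}$ with $u\in V_0$. This fixes the functions $\theta^v_u$. Whenever they are bounded by $3\kappa w(y)$, Bernstein's inequality gives

$$\sum_{u:\,y_{vu}<y}\theta^v_u(y_{uv})=\frac y{t^2}\sum_u\int_0^t\theta^v_u+O(\eta(1+y)),\tag{B7}$$

except with probability $4e^{-c\eta^2/\kappa}$. Here the summands are independent and $O(\kappa)$, with total variance $O(\kappa y)$. Typically this implication holds for all $v$, all $k\le N$, all bin endpoints $y$ and all $z$ in the net. Assume that it does.

We show by induction, for $k\le N$, that $|\varphi^k|_\infty\le r/4$ and $\|\varphi^k-\psi^{v,k}\|\le\eta$ for all $v$. The second assertion at step $k+1$ follows from stability and (B6), since $C\ell\sqrt\kappa\le\eta$.

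For the first assertion, the induction hypothesis gives $\theta_u(y)-\theta^v_u(y)=O(\eta\kappa w(y))$ and $|\theta_u^v(y)|\le3\kappa w(y)$. The terms of a single bin contribute $O(\eta(1+y))$ in absolute value. Hence (B7) yields, for all $v$ of a given sex and all $y$,

$$\sum_{u:\,y_{vu}<y}\theta_{uv}=My+O(\eta(1+y)),\qquad M=\frac1{t^2}\sum_u\int_0^t\theta_u .$$

The number $M$ does not depend on $v$. To find it, put $y=t$ and sum over $v$. The left side becomes

$$t\nu\big\{(1-z)(1+O(\eta))+z\,m(2-m)\big\}=t\nu(1+O(\eta)),$$

because $m(2-m)=1-(m-1)^2=1+O(r^2)$. Thus $M=1+O(\eta)$. Estimate (B2) now applies with $\varepsilon=O(\eta)$, and gives $|\varphi^{k+1}|_\infty\le C\eta\le r/4$.

Finally, while the iterates stay in $\mathcal D$, the increments $\|\varphi^{k+1}-\varphi^k\|$ are halved every two steps. They are exponentially small by step $N$, so (B5) holds for all later $k$ as well.

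## Appendix C: Newcomers and the signs of the scheme

We prove Proposition 3. Let $\mathcal G$ be the typical event on which (T1)–(T4) and (B5) hold. By Markov's inequality, outside a set of scores of probability $e^{-\ell^5}$, the event $\mathcal G$ fails with probability at most $e^{-\ell^5}$ over the weights. Fix such scores.

Let $V$ be any extension of $V_0$ by at most $h$ men and equally many women. For $u\in V_0$ and a newcomer $v'$, choose a score $y_{uv'}\in(0,t)$ consistent with the position of $v'$ in the list of $u$. For every $v'\in V$ put

$$\sigma_{v'}(U')=\sum_{u\in U'\cap V_0}\kappa w(y_{uv'}).$$

For $v'\in V_0$, (T1) gives $\sigma_{v'}(U_{v'}(y))=y+O(\eta(1+y))$.

Fix $v$, $U$ and one of the series $G_i$. Consider the pair $(v,U)$ and all initial segments $(v',U')$ of the newcomers' lists. These are fixed before the weights are drawn. By (B1), outside an event of probability $2e^{-\ell^5}$, both $\mathcal G$ and the estimates

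$$\sum_{u\in U'\cap V_0}\lambda_u\kappa w(y_{uv'})=\sigma_{v'}(U')+O\big(\eta(1+\sigma_{v'}(U'))\big)\tag{C1}$$

hold for all these pairs. We work on this event, and then set to zero the at most three weights prescribed by (5).

**1. Convergence.** For $|z|\le2$, iterate (6) on $V$, starting from $\varphi=0$ on $V_0$ and $e=0$ for the newcomers. We claim that two properties hold at every step.

- The coordinates in $V_0$ are within $\eta$, in the norm $\|\cdot\|$, of the iterate $\varphi^k$ of Appendix B at the nearest point of the net.
- On their initial segments, the newcomers satisfy $|e_{v'}(U')|\le2\kappa w(\sigma_{v'}(U'))$.

Suppose that they hold up to step $k$. The newcomers and the zero weights change each sum of $\theta$'s by $O(h\kappa)$, and each $m$ by $O(h\kappa/t)$. We still have $\theta_{uv'}=\lambda_u\kappa w(y_{uv'})(1+O(r))$ for $u\in V_0$. Therefore (C1) and (B2) give the second property at step $k+1$.

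By (B3), a newcomer $v'$ changes coordinate $u$ directly by at most $C\kappa w(\sigma_{v'}(U_{v'u}))/(1+y_{uv'})$. The sum of the squares is at most

$$C\kappa\sum_{u\in V_0}\kappa w(y_{uv'})\,w\big(\sigma_{v'}(U_{v'u})\big)\le C\kappa .$$

The last bound holds for any list of $v'$, because the sum is a Riemann sum for $\int w$ with steps at most $\kappa$.

The changes in $m$ and the zero weights are bounded as in (B6). Moving $z$ to the net contributes $O(N^{-1/2})$. The total error in one step is thus $O(h\sqrt\kappa)$. Since $C\ell h\sqrt\kappa\le\eta$, stability gives the first property.

The iterates are therefore uniformly bounded on $|z|\le2$, and the formal solution converges for $|z|<2$. There it satisfies

$$\gamma=1+O(r),\qquad I^{(j)}_{v'}(U')=\frac{j!\,(1+O(r))}{(1+\sigma_{v'}(U'))^{j+1}},\tag{C2}$$

for $(v,U)$ and for the initial segments of all agents. In particular $|G_i|\le CN$ on this disc, and Cauchy's estimate gives

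$$\big|[G_i]-G_i|_{z=1}\big|\le N^{-10}.$$

**2. The values at $z=1$.** By (7) and (C2), $G_1$ is a positive number times $1+O(r)$. Likewise $G_2$ is a negative number times $1+O(r)$, and $G_3=0$. Hence $\operatorname{Re}G_1\ge0$ and $\operatorname{Re}G_2\le0$.

The row sums require more precision. At $z=1$ the passive increments vanish, and $\lambda_{v'}\Delta_u\mathcal F_{v'}(U_{v'u})$ is symmetric in $v'$ and $u$. Telescoping along the lists gives

$$\sum_{v'\text{ man}}\lambda_{v'}\mathcal F_{v'}(\Omega_{v'})=\sum_{v'\text{ woman}}\lambda_{v'}\mathcal F_{v'}(\Omega_{v'}).$$

By (C2), $I^{(0)}_{v'}(\Omega_{v'})$ is $O(1/t)$ for $v'\in V_0$ and $O(1)$ for newcomers. With (T4), this implies $\gamma_{\rm women}/\gamma_{\rm men}=1+O(1/t)$. Consequently

$$G_0|_{z=1}=1-\frac\ell t+O\Big(\frac1t\Big)-\frac{1+O(r)}{1+\sigma_v(U)}.\tag{C3}$$

**3. Averaging over the weights.** The averages in (8) are real, so we may take real parts. By Lemma 2 and the Cauchy–Schwarz inequality, the excluded weights contribute at most $e^{C\ell^2-\ell^5/2}$. The first three conditions of (4) thus hold with $\delta=N^{-5}$. A second difference involving a passive agent is covered too, since it is a difference of two passive first differences.

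Equation (C3) gives $\rho_v\ge0$ for every $v$. It also gives $\rho_v\le2\ell/t$ for $v\in V_0$, and $\rho_v\le2$ for newcomers. Therefore

$$\sum_{v\in V}\rho_v\le\frac{2\ell|V|}t+4h\le\frac{s|V|}{20N}.$$

No extension $V$ is bad, so $V_0$ is not fragile. Taking $V=V_0$ and $U=U_v(y)$ in (C3) gives (9). ∎
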